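\documentclass[11pt]{article}

\usepackage[margin=25mm]{geometry}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\p}{{\mathbf P}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\spn}{\operatorname{span}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Multiplication Feedback for Families of Linear Systems:\\
A Short Proof of a Theorem of Sch\"onlein and Wirth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study continuous, pointwise reachable families of complex linear systems over a compact subset of the plane with empty interior and connected complement. Sch\"onlein and Wirth showed that, if the Hermite indices are constant, a continuous parameter-dependent feedback makes such a family uniformly ensemble reachable and exponentially stable. We give a short proof. An explicit feedback turns the parameter into a polynomial in the closed-loop matrix, after which one application of Lavrentiev's theorem gives the result. Heymann's lemma, Ackermann's formula, spectral projections and Runge's theorem are not used. A further short argument shows that, for the same parameter sets, the assumption on the Hermite indices can be dropped.
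\end{abstract}

\section{Introduction}

In ensemble control a single input has to steer all members of a parameterized family of systems at once, cf.~\cite{LK,HS14,DS}. For linear families it is not enough that each member is reachable. The eigenvalues must also vary with the parameter in a suitable way, and this ties the problem to polynomial approximation in the complex plane.

Since feedback moves eigenvalues, one may hope that it can supply the missing spectral properties. Pole shifting for families has a long history in the theory of systems over rings, see \cite{HaSo,BKU,VW,SoWa}. Its use for ensemble reachability began with \cite{S}, which treats Jordan arcs and, for multi-input systems, assumes constant Kronecker indices and allows changes of coordinates. Sch\"onlein and Wirth \cite{SW} obtained uniform ensemble reachability by feedback alone, for pointwise reachable families with constant Hermite indices over compact sets with empty interior and connected complement. Our purpose is to simplify the proof of their theorem.

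The rest of this section fixes notation and explains what is new and what is borrowed. Section~\ref{sec:prelim} lists the standard facts we need, and Section~\ref{sec:main} contains the proof. Section~\ref{sec:general}, on which that proof does not depend, deals with nonconstant Hermite indices. Section~\ref{sec:concl} concludes.

\subsection*{Setting and Notation}

Throughout, $\p\subset\C$ is nonempty and compact. We write $C(\p)$, $C_n(\p)$ and $C_{n,m}(\p)$ for the continuous functions on $\p$ with values in $\C$, $\C^n$ and $\C^{n\times m}$, with the supremum norm. Products, inverses and conjugate transposes $M^*$ are taken pointwise. On $\C^n$ we use the Euclidean norm, and on matrices the induced norm. The standard basis of $\C^m$ is $e_1,\dots,e_m$.

A pair $(A,B)\in C_{n,n}(\p)\times C_{n,m}(\p)$, with columns $b_i:=Be_i$, defines the families
\[
\tfrac{\partial}{\partial t}x(t,\theta)=A(\theta)x(t,\theta)+B(\theta)u(t)
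\qquad\text{and}\qquad
x(t+1,\theta)=A(\theta)x(t,\theta)+B(\theta)u(t).
\]
The input $u$ does not depend on $\theta$, and in continuous time it is locally integrable. A \emph{multiplication feedback} $K\in C_{m,n}(\p)$ adds $K(\theta)x(t,\theta)$ to the input and so replaces $(A,B)$ by $(A+BK,B)$.

\begin{definition}
The pair $(A,B)$ is
\begin{enumerate}
\item[(i)] \emph{pointwise reachable} if $(A(\theta),B(\theta))$ is reachable for each $\theta\in\p$;
\item[(ii)] \emph{uniformly ensemble reachable} if the states $x(T,\cdot)$, $T\ge 0$, that can be reached from $x(0,\cdot)=0$ are dense in $C_n(\p)$.
\end{enumerate}
\end{definition}

As in \cite{SW}, we use (ii) in the equivalent form
\begin{equation}\label{eq:kalman}
\spn_\C\{A^kb_i\mid k\ge 0,\ 1\le i\le m\}\ \text{ is dense in } C_n(\p).
\end{equation}
In discrete time this span is the set of reachable states. For continuous time see \cite[Theorem~3.1.1]{T}.

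\subsection*{Novelty and main contribution}

Theorem~\ref{thm:main} below is \cite[Theorem~3.13]{SW}, together with the stability assertion of \cite[Corollary~3.14]{SW}. The original proof reduces the system to a single input, assigns $n$ eigenvalue functions with disjoint ranges, solves an approximation problem on each range and glues the solutions. We instead arrange that $F=A+BK$ satisfies
\begin{equation}\label{eq:key}
p(F(\theta))=\theta I\qquad\text{for all }\theta\in\p
\end{equation}
with one polynomial $p\in\C[z]$. Every $F$-invariant subspace of $C_n(\p)$ is then invariant under multiplication by $\theta$, so there is nothing to separate or to glue. Moreover, \eqref{eq:key} works for any number of inputs, so the reduction to a single input disappears as well.

\medskip
\textit{Constant Hermite indices.} Both steps of the proof have predecessors. For single-input pairs, characteristic polynomials in which only the constant coefficient varies occur in a sufficient condition of Dirr and Sch\"onlein \cite[Theorem~4]{DS}, which is applied to harmonic oscillators under feedback in \cite[Section~5]{S}. Lemma~\ref{lem:dense} is a multi-input form of that idea. Modules over function algebras are used for diagonalizable ensembles in \cite{MCL}. Lemma~\ref{lem:poles} combines the chain of invariant subspaces familiar from Wonham's work \cite{W} with the classical method of prescribing closed-loop eigenvectors and generalized eigenvectors \cite{M,KM}. Our contribution is the observation that these two elementary steps give the whole theorem.

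\medskip
\textit{Nonconstant Hermite indices.} For compact $\p$ with empty interior and connected complement, Theorem~\ref{thm:general} shows that pointwise reachability alone is necessary and sufficient for the conclusion. We have not found this in the literature. The closest result is \cite[Theorem~4.5]{SW}, where $\p$ is an interval and $Bv$ is assumed to have no zero for some constant vector $v$.

\section{Preliminaries}\label{sec:prelim}

We recall some linear algebra first, and then two facts from analysis.

\subsection{Reachability and Hermite indices}

Fix $\theta$ and omit it from the notation. The pair $(A,B)$ is reachable if and only if no proper $A$-invariant subspace of $\C^n$ contains $\im B$. A subspace containing $\im B$ is invariant under $A$ exactly when it is invariant under $A+BK$. Hence feedback preserves pointwise reachability.

Let $R_i$ be the smallest $A$-invariant subspace containing $b_1,\dots,b_i$. For a reachable pair,
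\[
\{0\}=R_0\subset R_1\subset\dots\subset R_m=\C^n .
\]
The \emph{Hermite indices} are the numbers $h_i=\dim R_i/R_{i-1}$. Their sum is $n$, and since $b_i$ is a cyclic vector of the quotient,
\begin{equation}\label{eq:hermite}
b_i,\ Ab_i,\ \dots,\ A^{h_i-1}b_i\quad\text{represent a basis of } R_i/R_{i-1}.
\end{equation}
These are the vectors obtained by the left-to-right selection used in \cite{SW}.

\subsection{Approximation and stability}

Our only tool from approximation theory is the following special case of Mergelyan's theorem, see \cite{L} or \cite[Ch.~III, \S2]{G}.

\begin{theorem}[Lavrentiev]\label{thm:lav}
If the compact set $\p$ has empty interior and $\C\setminus\p$ is connected, then the polynomials in $\theta$ are dense in $C(\p)$.
\end{theorem}

The operator $\mathcal F$ of multiplication by $F\in C_{n,n}(\p)$ on $C_n(\p)$ has the spectrum
\begin{equation}\label{eq:spec}
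\sigma(\mathcal F)=\bigcup_{\theta\in\p}\sigma(F(\theta)).
\end{equation}
Indeed, if all the matrices $zI-F(\theta)$ are invertible, their inverses are continuous in $\theta$. If one of them is singular, then $zI-\mathcal F$ is not onto.

We call $F$ \emph{exponentially stable} if $\|e^{t\mathcal F}\|\le Me^{-\gamma t}$ for some $M,\gamma>0$ and all $t\ge0$. For a bounded operator this holds if and only if the spectrum lies in the open left half-plane \cite[Ch.~I, Section~3]{EN}. By \eqref{eq:spec} it suffices to check the eigenvalues of the matrices $F(\theta)$.

\section{Static state feedback for families with constant Hermite indices}\label{sec:main}

We begin by constructing the feedback.

\begin{lemma}\label{lem:poles}
Let $(A,B)\in C_{n,n}(\p)\times C_{n,m}(\p)$ be pointwise reachable with constant Hermite indices. Let $\lambda_1,\dots,\lambda_n\in C(\p)$ satisfy $\lambda_k(\theta)\notin\sigma(A(\theta))$ for all $k$ and $\theta$. Then there is a $K\in C_{m,n}(\p)$ with
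\begin{equation}\label{eq:poles}
\det\big(zI-A(\theta)-B(\theta)K(\theta)\big)=\prod_{k=1}^n\big(z-\lambda_k(\theta)\big),\qquad\theta\in\p .
\end{equation}
\end{lemma}

\begin{proof}
Relabel the $n$ functions as $\lambda_{ij}$, where $1\le i\le m$ and $1\le j\le h_i$, and put
\[
x_{ij}:=(\lambda_{ij}I-A)^{-1}\cdots(\lambda_{i1}I-A)^{-1}b_i\in C_n(\p).
\]
Fix $\theta$ and $i$. The invertible matrix $D=\prod_{l=1}^{h_i}(\lambda_{il}I-A)$ maps each of $R_i$ and $R_{i-1}$ onto itself. The vectors
\[
Dx_{ij}=\prod_{l=j+1}^{h_i}(\lambda_{il}I-A)\,b_i,\qquad j=1,\dots,h_i,
\]
arise from $b_i$ by polynomials in $A$ of degrees $h_i-1,\dots,0$. By \eqref{eq:hermite} they represent a basis of $R_i/R_{i-1}$, and hence so do $x_{i1},\dots,x_{ih_i}$. Thus, at every $\theta$, the $n$ vectors $x_{ij}$ form a basis of $\C^n$.

As matrix inversion is continuous, we may define $K\in C_{m,n}(\p)$ on this basis by $Kx_{i1}=e_i$ and $Kx_{ij}=0$ for $j\ge2$. Then
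\[
(A+BK)x_{i1}=\lambda_{i1}x_{i1},\qquad
(A+BK)x_{ij}=\lambda_{ij}x_{ij}-x_{i,j-1}\quad(j\ge2).
\]
So $A+BK$ is triangular in this basis, with diagonal entries $\lambda_{ij}$.
\end{proof}

Next we show that \eqref{eq:key} turns pointwise reachability into uniform ensemble reachability.

\begin{lemma}\label{lem:dense}
Let $\p$ have empty interior and connected complement, and let $(F,B)\in C_{n,n}(\p)\times C_{n,m}(\p)$ be pointwise reachable. If \eqref{eq:key} holds for some $p\in\C[z]$, then $(F,B)$ is uniformly ensemble reachable.
\end{lemma}

\begin{proof}
Let $W\subset C_n(\p)$ be the closed linear span of the functions $F^kb_i$. Since $FW\subset W$, identity \eqref{eq:key} shows that $W$ is invariant under multiplication by $\theta$, and hence by polynomials in $\theta$. Since $W$ is closed, Theorem~\ref{thm:lav} gives $gW\subset W$ for every $g\in C(\p)$.

The columns of $Q=(B,FB,\dots,F^{n-1}B)$ belong to $W$, and $Q(\theta)$ has rank $n$ for all $\theta$. Any $f\in C_n(\p)$ can be written as $f=Q\cdot Q^*(QQ^*)^{-1}f$, which is a combination of these columns with continuous coefficients. Thus $f\in W$, and \eqref{eq:kalman} holds for $(F,B)$.
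\end{proof}

It remains to choose the eigenvalues.

\begin{theorem}[Sch\"onlein and Wirth]\label{thm:main}
Let $\p\subset\C$ be nonempty and compact, with empty interior and connected complement. Let $(A,B)\in C_{n,n}(\p)\times C_{n,m}(\p)$ be pointwise reachable with constant Hermite indices. Then for some $K\in C_{m,n}(\p)$ the pair $(A+BK,B)$ is uniformly ensemble reachable and $A+BK$ is exponentially stable.
\end{theorem}

\begin{proof}
Take $d>\max_\p|\theta|$, so that the principal root $r(\theta)=(\theta+d)^{1/n}$ is continuous on $\p$. Take $c>\max_\p(|r|+\|A\|)$ and a primitive $n$-th root of unity $\omega$, and set
\[
\lambda_k:=\omega^k r-c,\qquad k=1,\dots,n.
\]
Then $\operatorname{Re}\lambda_k(\theta)<-\|A(\theta)\|$. Hence Lemma~\ref{lem:poles} applies, and the resulting matrix $F=A+BK$ is exponentially stable. The characteristic polynomial of $F(\theta)$ is $(z+c)^n-d-\theta$. By the Cayley--Hamilton theorem, \eqref{eq:key} holds with $p(z)=(z+c)^n-d$. As $(F,B)$ is pointwise reachable, Lemma~\ref{lem:dense} completes the proof.
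\end{proof}

The pole placement and stabilization results \cite[Theorems~3.9 and~3.10]{SW}, which hold for every compact $\p$, also follow from Lemma~\ref{lem:poles}.

\begin{corollary}\label{cor:poles}
Let $(A,B)\in C_{n,n}(\p)\times C_{n,m}(\p)$ be pointwise reachable with constant Hermite indices. For arbitrary $\lambda_1,\dots,\lambda_n\in C(\p)$ there is a $K\in C_{m,n}(\p)$ satisfying \eqref{eq:poles}, and the closed-loop operator has the spectrum $\bigcup_k\lambda_k(\p)$. In particular, $A+BK$ can be made exponentially stable.
\end{corollary}

\begin{proof}
Choose a constant $\mu$ larger than all $\|A(\theta)\|$ and $|\lambda_k(\theta)|$. The construction in Lemma~\ref{lem:poles} gives a $K_0$ for which $\mu$ is the only eigenvalue of $F_0=A+BK_0$. It satisfies $BK_0R_i\subset\spn\{b_1,\dots,b_i\}$ at every $\theta$. Thus a subspace of $R_i$ containing $b_1,\dots,b_i$ is invariant under $F_0$ exactly when it is invariant under $A$. It follows that $(F_0,B)$ has the same spaces $R_i$, and so the same Hermite indices, as $(A,B)$. Now apply Lemma~\ref{lem:poles} to $(F_0,B)$, add the two feedbacks and use \eqref{eq:spec}. For stability take $\lambda_k=-1$.
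\end{proof}

We close this section with a comparison. The proof of Theorem~\ref{thm:main} in \cite{SW} obtains the feedback from a parameter version of Heymann's lemma and Ackermann's formula (Lemmas~3.6 and~3.8 and Theorem~3.9 there). Lemma~\ref{lem:poles} replaces these. Its analytic part (Proposition~6.1 and Lemma~6.2 there) consists of a continuous diagonalization by Riesz projections, a topological result on the complements of the sets $\lambda_k(\p)$, Mergelyan's theorem on each of these sets, Runge's theorem on their union, and an error estimate. Lemma~\ref{lem:dense} replaces all of this by one approximation on $\p$ itself. Some approximation result is unavoidable: for $n=m=1$ and $(A,B)=(0,1)$, the theorem asserts that the polynomials in a single function $K$ are dense in $C(\p)$.

\section{Parameter Spaces with Empty Interior}\label{sec:general}

The Hermite indices entered the proof of Theorem~\ref{thm:main} only through the choice of a basis in Lemma~\ref{lem:poles}. If $\p$ has empty interior, a suitable basis can be chosen one vector at a time, with no assumption on the indices.

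Reducing pole placement to the search for a nowhere vanishing vector in the image of a matrix is a standard method for systems over rings, cf.~\cite{HaSo,BKU,VW,SoWa}. The density of zero-free functions on spaces of dimension at most one is also classical, cf.~\cite{R}. We therefore claim no novelty for the next two statements, and prove them to keep the paper self-contained.

\begin{lemma}\label{lem:vector}
Let $\p$ have empty interior, and let $M\in C_{n,s}(\p)$ satisfy $M(\theta)\ne0$ for all $\theta$. Then there is a $g\in C_s(\p)$ with $M(\theta)g(\theta)\neq0$ for all $\theta$.
\end{lemma}

\begin{proof}
The zero-free functions form an open subset of $C(\p)$. To see that it is dense, extend $f\in C(\p)$ continuously to a square containing $\p$, and approximate it uniformly by a continuous function $\phi$ that is real-affine on each triangle of a finite triangulation. A real-affine map of the plane is a homeomorphism or has its image in a line. So $\phi(\p)$ is a finite union of nowhere dense sets, and there are arbitrarily small $a\in\C\setminus\phi(\p)$. For these, $\phi-a$ has no zero on $\p$.

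Let $v_1,\dots,v_s$ be the columns of $M$. The function $\nu(\theta)=\max_j\|v_j(\theta)\|^2$ is continuous and positive. For $g\in C_s(\p)$ put
\[
\ell_j(g):=g_j+\frac1\nu\sum_{l\ne j}v_j^*v_l\,g_l\in C(\p).
\]
The set of $g$ for which $\ell_j(g)$ is zero-free is open, and perturbing $g_j$ shows that it is dense. Choose $g$ in the intersection of these $s$ sets. Given $\theta$, pick $j$ with $\|v_j(\theta)\|^2=\nu(\theta)$. At this point $v_j^*Mg=\nu\,\ell_j(g)\neq0$.
\end{proof}

\begin{theorem}[Pole placement]\label{thm:poles}
Let $\p$ have empty interior, and let $(A,B)\in C_{n,n}(\p)\times C_{n,m}(\p)$ be pointwise reachable. For arbitrary $\lambda_1,\dots,\lambda_n\in C(\p)$ there is a $K\in C_{m,n}(\p)$ satisfying \eqref{eq:poles}.
\end{theorem}

\begin{proof}
Suppose first that $\lambda_k(\theta)\notin\sigma(A(\theta))$ for all $k$ and $\theta$. For $k=1,\dots,n$ we construct $x_k\in C_n(\p)$ and $u_k\in C_m(\p)$ such that, at every $\theta$,
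\begin{equation}\label{eq:step}
x_k\notin V_{k-1}:=\spn\{x_1,\dots,x_{k-1}\},\qquad
(\lambda_kI-A)x_k-Bu_k\in V_{k-1}.
\end{equation}
Assume this has been done for all smaller indices, and write $V=V_{k-1}$. The orthogonal projection $\Pi$ onto $V^\perp$ is continuous in $\theta$, because $x_1,\dots,x_{k-1}$ are pointwise independent. Put
\[
N:=(\lambda_kI-A)^{-1}\,(B,x_1,\dots,x_{k-1}).
\]
If $\Pi N$ vanished at some $\theta$, we would have $\im B+V\subset(\lambda_kI-A)V$ there. Comparing dimensions would give $(\lambda_kI-A)V=V\supset\im B$, which contradicts reachability since $\dim V<n$. So Lemma~\ref{lem:vector} provides a $g$ for which $\Pi Ng$ has no zero. Then \eqref{eq:step} holds for $x_k=Ng$ and $u_k=(g_1,\dots,g_m)^\top$.

Set $K=(u_1,\dots,u_n)(x_1,\dots,x_n)^{-1}$. By \eqref{eq:step} we have $(A+BK)x_k\in\lambda_kx_k+V_{k-1}$, which proves \eqref{eq:poles}.

For arbitrary $\lambda_k$, first use this case to move all eigenvalues to a constant larger than all $\|A(\theta)\|$ and $|\lambda_k(\theta)|$. The new pair is pointwise reachable, so a second application finishes the proof.
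\end{proof}

\begin{theorem}\label{thm:general}
Let $\p\subset\C$ be nonempty and compact, with empty interior and connected complement. For $(A,B)\in C_{n,n}(\p)\times C_{n,m}(\p)$ the following are equivalent.
\begin{enumerate}
\item[(i)] $(A,B)$ is pointwise reachable.
\item[(ii)] For some $K\in C_{m,n}(\p)$ the pair $(A+BK,B)$ is uniformly ensemble reachable and $A+BK$ is exponentially stable.
\item[(iii)] For some $K\in C_{m,n}(\p)$ the pair $(A+BK,B)$ is uniformly ensemble reachable.
\end{enumerate}
\end{theorem}

\begin{proof}
To obtain (ii) from (i), repeat the proof of Theorem~\ref{thm:main} with Theorem~\ref{thm:poles} in place of Lemma~\ref{lem:poles}. Clearly (ii) implies (iii). Assume (iii) and fix $\theta$. Evaluation at $\theta$ is a continuous surjection from $C_n(\p)$ to $\C^n$. It therefore maps the span of the functions $(A+BK)^kb_i$ onto a dense subspace of $\C^n$, that is, onto $\C^n$. Hence $(A+BK,B)$ is pointwise reachable, and so is $(A,B)$.
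\end{proof}

Intervals and circles have empty interior in $\C$. Thus Theorems~\ref{thm:poles} and~\ref{thm:general}, with \eqref{eq:spec}, contain \cite[Theorems~4.3--4.5]{SW}, without the hypothesis that $Bv$ is zero-free for a constant $v$.

\section{Conclusions}\label{sec:concl}

Over a compact set with empty interior and connected complement, a continuous pointwise reachable family is uniformly ensemble reachable as soon as the parameter is a fixed polynomial in the system matrix. Feedback can enforce this identity together with exponential stability. For constant Hermite indices the feedback is given explicitly by Lemma~\ref{lem:poles}, and in general it comes from Theorem~\ref{thm:poles}. Our arguments use complex feedback, and Lemma~\ref{lem:dense} needs $\C\setminus\p$ to be connected. We have not treated real feedback, or ensemble reachability over sets that separate the plane.

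\end{document}
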